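# MULTI-PLAYER BANDITS WITH PLAYER-DEPENDENT DELAYS: THE EXACT REGRET AND THE PRICE OF NOT KNOWING WHO IS LATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-player multi-armed bandits, players learn about the arms and about each other through the same feedback. When each player has her own delay, she cannot tell whether the others have learned anything yet. We determine what this costs. First, we find the optimal regret, including its leading constant, when players have different latencies and loss rates. The latencies may grow arbitrarily with the horizon $T$. Second, we prove that not knowing the delays costs a worst-case factor of exactly two. Our algorithm needs no tail assumption and no collision sensing. Third, we consider players who must never collide. Without delays they can achieve regret $\tilde O(\sqrt T)$. Under unknown player-dependent delays the optimal rate becomes $\tilde\Theta(T^{3/4})$, and this price is paid even when all feedback turns out to be immediate.

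## 1 INTRODUCTION

Multi-player multi-armed bandits (MMAB) model $M$ radios that share $K$ channels of unknown quality. Radios that choose the same channel collide and earn nothing. With immediate feedback, two facts are known. Players who signal through deliberate collisions can match the asymptotic regret of a central controller (Wang et al., 2020). Players who never collide can still achieve regret $\tilde O(\sqrt T)$ (Bubeck et al., 2021).

Fan et al. (2025) introduced delayed feedback into this model. All their players have the same sub-Gaussian delay distribution. Each player can therefore use her own delays to estimate when the others have received an update. They prove logarithmic regret with an additive delay term, and they leave player-dependent delays open.

In that setting a player's own delays say nothing about anyone else's. Waiting for the slowest player is wasteful, because faster players could already occupy the best arms. Yet a player who has just identified the best arm does not know whether someone else has identified it too. We show that both facts above change as a result.

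Table 1: Regret for fixed $2\le M<K$. The function $V_T$ is defined in (1). The third row is earlier work.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Latencies $d$ known | $(1-o(1))V_T(d)$ | $(1+o(1))V_T(d)$ |
| Delays unknown | $(2-\varepsilon)V_T(d)$ on some instance | $(2+o(1))V_T(d)$ |
| No collisions, no delays | $\Omega(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| No collisions, delays unknown | $\Omega(T^{3/4})$ | $\tilde O(T^{3/4})+\sum_j d_j$ |

### 1.1 CONTRIBUTION

Theorems 1 and 2 extend the Lai–Robbins law to player-dependent delays. The resulting formula shows how the latency and reliability of each player enter the optimal regret.

Theorems 2 and 3 determine the cost of unknown delays. Our algorithm RTC (Roll call, Top-up, Commit) performs as well as an optimal informed team whose latencies are doubled. No algorithm can replace two by a smaller number. A player needs one latency to learn about the arms and a second to learn who got there first.

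Theorem 4 shows that collisions are needed for this second step. Without them, the minimax exponent rises from $1/2$ to $3/4$ for every $2\le M<K$.

## 2 PRELIMINARIES

There are $K$ arms and $M$ players, with $2\le M<K$. As in Fan et al. (2025), each player knows $K$, $M$, $T$ and her own index.

In round $t$, player $j$ pulls an arm $k$. If she is alone, she earns $X_k^j(t)\sim\mathrm{Bernoulli}(\mu_k)$, where $\mu_k\in(0,1)$. Otherwise she earns zero. The reward and the time stamp $t$ reach her at the end of round $t+d_t^j$. Her delays take values in $\{0,1,\dots,\infty\}$ and have distribution function $F_j$. All variables $X_k^j(t)$ and $d_t^j$ are independent.

Our algorithms use only this feedback. Our lower bounds also allow shared randomness and a collision indicator delivered with the reward.

**Assumption 1** *For each player $j$, there are an integer latency $d_j\ge0$ and a reliability $\theta_j\in(0,1]$ with $F_j(d_j)\ge\theta_j$.*

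The rest of the feedback may be arbitrarily late or lost. The latencies and distributions may depend on $T$. Write $\theta_*=\max_j\theta_j$.

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, and let $\mathrm{OPT}=\sum_{k\le M}\mu_{(k)}$. The *cost* of a round is $\mathrm{OPT}$ minus the sum of the means of the arms pulled by exactly one player. The regret $R_T$ is the expected total cost. We write $\bar R_T$ for its average over the $K!$ relabelings of the arms.

In Theorems 1–3 we assume $\mu_{(M)}>\mu_{(M+1)}$. For $k>M$, put
$$\Delta_k=\mu_{(M)}-\mu_{(k)},\qquad \lambda_k=\frac{\log T}{\mathrm{kl}(\mu_{(k)},\mu_{(M)})},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

For a set $H$ of $b\le M$ arms, let $\mathrm{val}(H)$ be the sum of the means in $H$ and the $M-b$ largest means outside $H$. Let $\rho(b)$ be the average of $\mathrm{OPT}-\mathrm{val}(H)$ over all such sets. This is the cost when $b$ players choose distinct arms blindly and the others respond optimally. Define
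$$W_T(d)=\int_0^T\rho\big(\#\{j:d_j>t\}\big)\,dt,$$
$$V_T(d)=W_T(d)+\sum_{k>M}\frac{\Delta_k}{\theta_*}\Big(\lambda_k-\frac1K\sum_j\theta_j\,(d_j\wedge T)\Big)_+.\tag{1}$$

The first term pays for blind play. The second pays for the evidence that blind play has not already supplied. For example, take $M=2$, $K=3$, $\theta=(1,1)$ and $d_1\le d_2\le T$. Then
$$V_T(d)=(\mu_{(1)}-\mu_{(2)})\frac{d_1}{3}+\Delta_3\max\Big\{\lambda_3,\frac{d_1+d_2}{3}\Big\}.$$

Unless stated otherwise, constants and $o(1)$ terms in upper bounds may depend on $K$, $\mu$ and $\theta$. They do not depend on $d$ or on the $F_j$.

## 3 ALGORITHM

RTC is deterministic. Player $j$ has a *home* arm $h_j(t)$, where $(h_1(t),\dots,h_M(t))$ cycles through all injections $[M]\to[K]$. Players without enough feedback stay at home, and the others fill the best remaining arms. Meanwhile, the most reliable player tries to certify the optimal set, so that all communication can stop.

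Given estimates $\hat\mu_k$, their *$\eta$-ranking* lists the arms in decreasing order of $\hat\mu_k+3k\eta$. Let $\sigma^*$ be the true order, with ties resolved in favor of larger labels. If $\eta$ is small enough and all estimates are within $\eta$ of the means, the $\eta$-ranking equals $\sigma^*$.

### 3.1 COMMUNICATION

**Sending a bit with $r$ repetitions.** The receiver pulls arm 1 for $2r$ rounds. The sender pulls arm 1 in the first half if the bit is 1, and in the second half if it is 0. All other pulls go to arm 2. Any positive reward reveals the bit to the receiver. A bit can remain unread, but it is never misread.

**The roll call.** Let
$$c_p=(K+2M(M-1))p^2,\qquad t_1=0,\qquad t_{p+1}=t_p+c_p+\lceil e^{\sqrt p}\rceil .$$
*Block* $p$ consists of the rounds in $(t_p,t_p+c_p]$. Rounds outside all blocks are *ordinary*. *Window* $p$ is $(u_p,u_{p+1}]$, where $u_0=0$ and $u_p=2t_p+c_p$ for $p\ge1$. In window 0 everyone is absent and plays her home arm in ordinary rounds.

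**Algorithm 1** Roll call $p\ge1$ (player $j$)

1. Declare yourself *present* if, before block $p$, you have received the feedback of at least $p$ of the rounds $1,\dots,p^2$. Otherwise you are *absent*.
2. In block $p$, pull each arm $p^2$ times in a collision-free rotation. Then exchange declarations with every other player, using $p^2$ repetitions.
3. At time $u_p$, take the feedback from block $p$ that had delay at most $t_p$. Read the declarations and form the $p^{-1/8}$-ranking of your sample means. An empty mean is zero.
4. In each ordinary round $t$ of window $p$, pull $h_j(t)$ if you are absent or have an unread declaration. Otherwise delete the homes of the absent players from your ranking. If you are the $i$-th present player, pull the $i$-th remaining arm.

An absent player never collides in an ordinary round, because everyone who leaves home knows that she is absent.

If $d$ is given, we instead set $u_p=t_{2p}$ and call $j$ present when $d_j\le t_{2p}-t_{p+1}$. All declarations are then known in advance. Rankings use the samples from block $p$ that have arrived by $u_p$.

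### 3.2 EXPLORATION

Put
$$\ell=\lceil\log T\rceil,\qquad \tau=\ell^7,\qquad \eta=\ell^{-1/8},\qquad r=\lceil\sqrt\ell\rceil .$$
Feedback is *timely* if its delay is at most $\tau$. Algorithm 2 uses only timely feedback.

Algorithm 2 takes over a fixed set of ordinary rounds, which we then call *special* instead. Each step is followed by a pause of $\tau$ rounds, and Step 2 starts after round $2\tau$. Subject to these rules, each step uses the earliest available rounds. The roll call continues in all other rounds.

**Algorithm 2** Top-up and commit

1. **Pilot.** Each player pulls each arm $r$ times in a collision-free rotation and fixes the $\eta$-ranking of her sample means. Positions below refer to this ranking. The *own arm* of player $j$ is her arm in position $j$.

2. **Report.** Using $r$ repetitions per bit, each player $j$ sends every other player:
   - her ranking;
   - her number $m_j$ of timely rounds in $[\tau]$;
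   - for each arm, the number and sum of her *home samples*, meaning timely rewards from ordinary rounds $t\le\tau$ in which she was absent.

   Let $J$ be the first player maximizing $m_j$. She becomes the *leader* if she reads all reports, all rankings agree, and every $m_j\ge\tau/\ell$.

3. **Good arms.** The players rotate through positions $1,\dots,M$, each visiting each position $\ell^2$ times.

4. **Top-up.** Let $x$ be the leader's pilot mean in position $M$, minus $3\eta$. For each arm $k$ in a later position, let $y_k$ be her pilot mean plus $2\eta$. She resigns if some $y_k\ge x$. Otherwise she sets $n_k=\lceil \log T/\mathrm{kl}(y_k,x)\rceil$.

   Reserve $\ell^2$ rounds for each player $i$ and each position $q>M$. All these rounds are more than $\tau$ apart. In them, the players occupy positions $1,\dots,M$ in the cyclic order that gives position $M$ to $i$. If $i$ is the leader, she instead pulls the arm $k$ in position $q$, as long as its home samples and timely top-up samples together number fewer than $n_k$.

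   After the pause, the leader *commits* if both conditions hold:
   - each arm $k$ in a position beyond $M$ has at least $n_k$ such samples, with mean at most $y_k$;
   - each of the first $M$ arms gave her at least $\ell/\eta^2$ timely samples in Step 3, with mean at least $x+\eta$.

5. **Short echo.** Reserve $r$ rounds for each pair of players and each arm $k$. The uncommitted members of the pair pull $k$, and everyone else pulls her own arm. An uncommitted member of the pair who gets a timely positive reward commits after the pause.

6. **Long echo.** Repeat Step 5 with $\ell^3$ rounds in place of $r$.

There are $O(\ell^3)$ special rounds. The steps and pauses take $O(\ell^9)$ rounds, so for large $T$ they end before $T_0=\ell^{10}<T$. For other $T$ we run only the roll call. After $T_0$, committed players always pull their own arms, and uncommitted players continue the roll call.

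### 3.3 A COLLISION-FREE ALGORITHM

Our second algorithm, HUS (Home Unless Sure), uses shared randomness. Let $L=\log(2KT)$ and $\gamma=(MK^2L/T)^{1/4}$. In every round the players share a fresh uniform injection $h:[M]\to[K]$. They also share fresh independent variables $\xi_1,\dots,\xi_K$ with density $e^{-|z|/\gamma}/(2\gamma)$.

For a set $S$ of $M$ arms, define a bijection $\phi_S:[M]\to S$ as follows. If $h_j\in S$, then $\phi_S(j)=h_j$. The remaining players and arms are matched in increasing order.

**Algorithm 3** HUS (player $j$, each round)

1. Let $n_k$ and $\hat\mu_k$ be the number and mean of your received rewards from arm $k$. Put $w_k=\sqrt{L/n_k}$.
2. You are *ready* if every $w_k\le\gamma/4$. You are *sure* if you are ready and some set $S$ of $M$ arms satisfies
$$\min_{k\in S}(\hat\mu_k-w_k+\xi_k)>\max_{k\notin S}(\hat\mu_k+w_k+\xi_k).$$
3. Pull $\phi_S(j)$ if you are sure, and $h_j$ otherwise.

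## 4 THEORETICAL ANALYSIS

### 4.1 LOWER BOUND

Fix $\theta$, and for each $T$ fix latencies and delay distributions. An algorithm is *consistent* if $R_T=O(T^\beta+\max_jd_j)$ for every $\mu\in(0,1)^K$ and every $\beta>0$.

**Theorem 1** *Suppose that each delay of player $j$ is at least $d_j$, and is finite with probability at most $\theta_j$. Every consistent algorithm, even one that knows the delay distributions, satisfies*
$$\bar R_T\ge(1-o(1))\,V_T(d).$$

A central controller can steer all players using the feedback of one fast player. In contrast, $V_T(d)$ grows linearly in the largest latency. The proof is in Appendix E.

### 4.2 RTC

**Theorem 2** *Fix $\mu$ and $\theta$. Uniformly over all $d$ and all delay distributions satisfying Assumption 1, RTC satisfies*
$$R_T\le(1+o(1))\,V_T(2d)\le(2+o(1))\,V_T(d).$$
*If $d$ is given, it satisfies $R_T\le(1+o(1))V_T(d)$. Both versions are consistent.*

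The first version receives no information about the delays, so its bound holds for every valid choice of $(d,\theta)$.

The proof, in Appendix B, rests on two lemmas. Let $a=1$ if $d$ is given and $a=2$ otherwise. Call window $p\ge1$ *good* if every present player knows the absent set and has ranking $\sigma^*$. When $a=2$, we also require that every $j$ with $d_j+p^2\le t_p$ is present. Window 0 is always good.

**Lemma 1** *Run the roll call alone. The total length $Y$ of the windows that are not good satisfies $\mathbb E[Y]=O(1)$. For every $\varepsilon>0$ there is a constant $C$ such that, in good windows, player $j$ is absent only in rounds $t\le\tilde d_j:=(a+\varepsilon)d_j+C$.*

**Lemma 2** *With probability $1-O(1/T)$, either nobody commits, or everybody commits and their own arms form an optimal set.*

Delays that equal $d_j$ with probability $\theta_j$ and are otherwise infinite satisfy the hypotheses of both theorems. This gives the exact answer for known latencies.

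**Corollary 1** *Among consistent algorithms that are given $d$, the optimal worst-case value of $\bar R_T$ over Assumption 1 is $(1+o(1))V_T(d)$.*

### 4.3 THE FACTOR TWO IS NECESSARY

**Theorem 3** *Let $2\le M<K$, $1\le a<2$ and $\theta=(1,\dots,1)$. There is an instance $\mu$ with the following property. For all large $T$, every algorithm that is not given the delays has*
$$\bar R_T>a\,V_T(d)\ge V_T(ad)$$
*for some vector $d$ of constant delays.*

The proof is in Appendix C.

### 4.4 LEARNING WITHOUT COLLISIONS

Call an algorithm *$\alpha$-safe* if it is not given the delays and, for all means and delay distributions, the probability that a collision ever occurs is at most $\alpha$.

**Theorem 4** *Let $2\le M<K$ and $\kappa=\frac{M(M-1)}{K(K-1)}$.*

*(a) HUS is $1/T$-safe. For every $\mu$, under Assumption 1 and with a universal constant $C$,*
$$R_T\le\sum_j(d_j\wedge T)+C\Big(\log K+\frac1{\min_j\theta_j}\Big)M^{5/4}K^{1/2}L^{1/4}\,T^{3/4}.$$

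*(b) Let $0<\alpha\le\kappa/(64(M+1))$. For every $\alpha$-safe algorithm there is an instance on which, with all delays equal to zero,*
$$R_T\ge\frac{\kappa}{256}\min\Big\{T^{3/4},\ \frac{\kappa\sqrt T}{32\alpha}\Big\}.$$

For fixed $M$ and $K$, the exponent is therefore exactly $3/4$ whenever $1/T\le\alpha\le T^{-1/4}$. Any algorithm with regret $\tilde O(\sqrt T)$ at zero delay must, for some means and delays, collide with probability at least $1/\mathrm{polylog}(T)$. The proof is in Appendix D.

## 5 CONCLUSION

With player-dependent delays, the optimal regret is $V_T(d)$ to first order. Not knowing the delays costs a factor of two when players may collide. When they may not, it raises the minimax exponent to $3/4$.

Theorems 1–3 are asymptotic for fixed means and reliabilities, and the lower-order terms of RTC are large. The factor two is a worst case over instances. The best factor for each individual instance remains open, as does the optimal dependence on $M$ and $K$ in Theorem 4.

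## REFERENCES

J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015.

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 1987.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.

S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.

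E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

J. Fan et al. Multi-player multi-armed bandits with delayed feedback. *IJCAI*, 2025. Our description follows the anonymous manuscript of the same title.

M. Fischer, N. Lynch, and M. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 1985.

C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.

T. Jin, P. Xu, X. Xiao, and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*, 2021.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

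A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

C. Shi, W. Xiong, C. Shen, and J. Yang. Decentralized multi-player multi-armed bandits with no collision information. *AISTATS*, 2020.

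P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## A RELATED WORK

With $d=0$ and $\theta_*=1$, formula (1) is the bound of Anantharam et al. (1987), which extends Lai & Robbins (1985). Wang et al. (2020) attain it with decentralized players, building on the collision signaling of Boursier & Perchet (2019). We borrow from Wang et al. the idea that one leader explores in place of the $M$-th arm. Using positive rewards to certify that no collision occurred is standard without sensing (Shi et al., 2020; Huang et al., 2022). The order of the sampling steps in Algorithm 2 follows Jin et al. (2021).

For one player, Joulani et al. (2013) show that delay has an additive cost. Lancewicki et al. (2021) give quantile bounds, together with lower bounds based on lost feedback and on initial blind play. Schlisselberg et al. (2025) obtain the average-gap dependence. Fan et al. (2025) treat several players with a common delay distribution. These bounds do not determine the leading constant. Esposito et al. (2026) consider player-dependent delays in zero-sum games, where players can tell each other which feedback has arrived.

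Collision-free learning through shared random decision boundaries is due to Bubeck & Budzinski (2020) and Bubeck et al. (2021). Liu & Sellke (2022) prove gap-dependent lower bounds by following the players' actions along a curve of instances. Their obstruction is compatible with minimax regret $\tilde O(\sqrt T)$. Our lower bounds also use the principle from distributed computing that a slow participant cannot be distinguished from a failed one (Fischer et al., 1985).

HUS uses perturbed leaders (Kalai & Vempala, 2005) and a hazard-rate bound (Abernethy et al., 2015). A reserved safe arm appears in Bubeck et al. (2020). Their $T^{3/4}$ upper bound concerns adversarial rewards with collisions permitted, and Gan (2026) improves it to a square-root rate.

## B PROOF OF THEOREM 2

We name arms by their positions in $\sigma^*$. Fix $\varepsilon\in(0,1/2]$. Constants may depend on it.

### B.1 AUXILIARY LEMMA

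For $|H|\le M$, put
$$\psi(H)=\mathrm{OPT}-\mathrm{val}(H)-\sum_{k\in H,\,k>M}\Delta_k.$$
Let $\bar\psi(b)$ be its average over sets of size $b$. Define $\Psi_T$ like $W_T$, with $\bar\psi$ in place of $\rho$. For $z\in\mathbb R_+^M$, let
$$G_k(z)=\sum_jz_j+\frac1{\theta_*}\Big(\lambda_k-\sum_j\theta_jz_j\Big)_+ .$$

**Lemma 3** *The function $\psi$ is nonnegative and nondecreasing under inclusion, and $G_k$ is nondecreasing in each coordinate. Moreover,*
$$V_T(d)=\Psi_T(d)+\sum_{k>M}\Delta_k\,G_k\big((d\wedge T)/K\big).\tag{2}$$
*The function $V_T$ is $O(1)$-Lipschitz. It satisfies $V_T(sd)\le sV_T(d)$ for $s\ge1$, and $V_T(d)=\Omega(\log T+\max_j (d_j\wedge T))$.*

**Proof** Suppose $H$ contains $m$ arms outside $[M]$. Then $\psi(H)$ is the sum of the $m$ smallest numbers $\mu_{(k)}-\mu_{(M)}$ with $k\in[M]\setminus H$. Adding an arm to $H$ either increases $m$ or removes a candidate. Neither change decreases the sum.

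Identity (2) follows from $\rho(b)=\bar\psi(b)+\frac bK\sum_{k>M}\Delta_k$. We also have
$$G_k(z)=\max\Big\{\sum_jz_j,\ \frac{\lambda_k}{\theta_*}+\sum_j\Big(1-\frac{\theta_j}{\theta_*}\Big)z_j\Big\}.$$
This gives monotonicity, the inequality $G_k(sz)\le sG_k(z)$, and the lower bound on $V_T$. A change of variables gives $\Psi_T(sd)\le s\Psi_T(d)$. Both terms in (2) are $O(1)$-Lipschitz. □

### B.2 COMMUNICATION

The schedule satisfies
$$e^{\sqrt{p-1}}\le t_p\le e^{O(\sqrt p)}\quad(p\ge2),\qquad t_{p+1}/t_p\to1,\qquad t_{p+1}/t_{2p}\to0.$$
Hence the first $n$ rounds meet $O(\log^2n)$ windows and contain $O(\log^6n)$ block rounds.

**Proof of Lemma 1** Suppose $a=2$. Fix a player $j$ and a large $p$.

If $F_j(t_p)<1/(2p)$, presence requires at least $p$ of $p^2$ delays to be at most $t_p$. By Chernoff's bound this has probability at most $e^{-p/6}$.

If $F_j(t_p)\ge1/(2p)$, each bit is unread with probability at most $e^{-\mu_{(K)}p/2}$. Each arm yields fewer than $p/4$ samples with probability at most $e^{-p/16}$. Given at least $p/4$ samples, its estimate has error above $p^{-1/8}$ with probability at most $2e^{-p^{3/4}/2}$.

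If $d_j+p^2\le t_p$, the count that determines presence dominates $\mathrm{Bin}(p^2,\theta_j)$. The player is then absent with probability $e^{-\Omega(p^2)}$.

Thus window $p$ fails to be good with probability $O(e^{-cp^{3/4}})$ for some $c>0$. The same bound holds when $a=1$, since a present player receives each sample with probability at least $\theta_j$. Window $p$ has length $e^{O(\sqrt p)}$, so $\mathbb E[Y]=O(1)$.

Absence in a good window $p\ge1$ implies $d_j>t_p-p^2$ when $a=2$, and $d_j>t_{2p}-t_{p+1}$ when $a=1$. In each case, the ratio of $u_{p+1}$ to the right-hand side tends to $a$. Hence $u_{p+1}\le(a+\varepsilon)d_j+C$. Taking $C\ge u_1$ covers window 0. □

Consider an ordinary round in a good window, and let $H$ be the set of homes of the absent players. The round costs exactly $\mathrm{OPT}-\mathrm{val}(H)$, and $H\subseteq\{h_j(t):t\le\tilde d_j\}$.

Let $N_{jk}$ count such rounds in which $j$ is absent with home $k$. The homes cycle through all injections, and the set $\{j:t\le\tilde d_j\}$ changes at most $M$ times. By monotonicity of $\psi$, the total cost of these rounds is at most
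$$\Psi_T(\tilde d)+\sum_{k>M}\Delta_k\sum_jN_{jk}+O(1),\qquad\text{where}\quad N_{jk}\le\frac{\tilde d_j\wedge T}{K}+O(1).\tag{3}$$
This remains true when special rounds are left out of both the cost and the counts, as they are from now on.

### B.3 EXPLORATION

**Proof of Lemma 2** If no leader commits, both members of each pair collide in every echo round assigned to them. So nobody commits.

Condition on all delays and all pilot rewards. This fixes $J$, the rankings, the thresholds and the rounds of all home samples, because presence does not depend on rewards. It also fixes the rounds that $J$ would use in Steps 3 and 4 if she became leader.

If she does become leader, the rankings agree, so none of these samples involves a collision. Her test therefore uses averages over fixed sets of the independent variables $X_k^j(t)$.

Suppose her first $M$ arms are not optimal. Then one of them has mean at most $x$, or some later arm $k$ has mean at least $x$. In the first case, Hoeffding's inequality bounds the probability of passing the test by $e^{-2\ell}$. In the second, Chernoff's bound gives $e^{-n_k\mathrm{kl}(y_k,x)}\le1/T$.

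It remains to show that every other player $j$ follows a committed leader. If $F_j(\tau)<1/(2\ell)$, the required event $m_j\ge\tau/\ell$ has probability at most $e^{-\tau/(6\ell)}$. Otherwise, except with probability $MKe^{-\mu_{(K)}\ell^2/2}$, every long-echo slot for a pair containing $j$ and an arm $k$ has a timely round with $X_k^j(t)=1$. In the slot for $\{J,j\}$ and the last-ranked arm, an uncommitted $j$ is alone. She therefore commits. □

**Proof of Theorem 2** Couple RTC with the roll call run alone, using the same rewards and delays. Roll-call decisions depend only on arrival times and block feedback. So the two runs agree outside special rounds until $T_0$, and they agree afterwards if nobody commits. Lemmas 1 and 2 and (3) give
$$R_T\le W_T(\tilde d)+O(\ell^6).\tag{4}$$
This argument does not use $\mu_{(M)}>\mu_{(M+1)}$, so it proves consistency.

We claim that
$$R_T\le V_T(\tilde d)+o(V_T(d)).\tag{5}$$
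If $\max_jd_j\ge\tau/3$, then $V_T(d)=\Omega(\ell^7)$ and (4) proves the claim. Assume now that $\max_jd_j<\tau/3$. For large $T$, we then have $\tilde d_j\le\tau$ and $F_j(\tau)\ge\theta_j$ for all $j$.

*A typical event.* Call a fixed set of $N$ rounds *regular* for $j$ if her number of timely rounds in it is within $\eta N+\ell^{3/8}$ of $F_j(\tau)N$. By Hoeffding's inequality, this fails with probability at most $2e^{-8\ell^{1/4}}$.

Let $\mathcal G$ be the event that all of the following hold.

1. For each player $j$, the following $O(\ell^2)$ sets are regular:
   - the set $[\tau]$;
   - her pilot rounds for each arm and her Step 3 rounds for each position;
   - each initial segment of her Step 4 rounds for each position;
   - for each window and arm $k$, the ordinary rounds $t\le\tau$ of that window with $h_j(t)=k$.
2. All pilot means, and all means that $J$ would use in her test, are within $\eta$ of the true means.
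3. All reports are read. Every short-echo slot has, for each member $j$ of its pair, a timely round with $X_k^j(t)=1$ on its arm $k$.

Regularity gives $\Omega(\sqrt\ell)$ samples for each pilot mean. Accurate pilots give the ranking $\sigma^*$, the inequalities $y_k<x$, and $n_k=(1+o(1))\lambda_k$. Regularity then ensures that all sample sizes required by the test are reached, and these are $\Omega(\ell)$.

Under the conditioning used for Lemma 2, Hoeffding's inequality shows that each mean in item 2 fails with probability $e^{-\Omega(\ell^{1/4})}$. Each echo slot, and each of the $O(\log\ell)$ report bits, fails with probability $e^{-\Omega(\sqrt\ell)}$. Hence $P(\mathcal G^c)=e^{-\Omega(\ell^{1/4})}$.

Nobody is absent in a good window after $T_0$. So on the event of Lemma 2, the total cost is at most $MT_0+MY+O(\ell^6)$. Therefore $\mathcal G^c$ contributes $O(1)$ to the regret.

*The cost on $\mathcal G$.* We have $|m_j/\tau-F_j(\tau)|\le2\eta$ for every $j$. Thus $J$ becomes leader, and $F_J(\tau)\ge\theta_*-4\eta$. She commits, and everyone follows after the short echo.

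Step 3, the long echo and all rounds after $T_0$ cost nothing. The pilot, the reports, the short echo and the blocks before $T_0$ cost $O(\sqrt\ell\log\ell)$. Step 4 costs $\sum_{k>M}\Delta_kU_k$, where $U_k$ is the number of top-up pulls of arm $k$.

By regularity in each window, the number $C_k$ of home samples of arm $k$ satisfies
$$C_k\ge\sum_j(\theta_j-\eta)N_{jk}-O(\ell^{3/8}\log^2\ell).$$
If $U_k\ge1$, the first $U_k-1$ pulls did not reach the target. Hence
$$(\theta_*-5\eta)(U_k-1)-\ell^{3/8}\le n_k-C_k.$$
Together, these inequalities give
$$\sum_jN_{jk}+U_k\le G_k(N_{1k},\dots,N_{Mk})+o\big(\ell+\max_jd_j\big).$$
The windows that are not good cost at most $MY$. Combining this with (2), (3) and the monotonicity of $G_k$ proves (5).

Finally, Lemma 3 gives $V_T(\tilde d)\le(1+\varepsilon)V_T(ad)+O(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## C PROOF OF THEOREM 3

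**Proof** We will choose a large integer $n$ and then a small $g>0$. One arm has mean $\frac12+g$, another $M-1$ arms have mean $\frac12$, and the rest have mean $\frac12-g^2$. Relabel the arms uniformly at random. Put $\beta=1-M/K$ and $u=\lfloor T/n\rfloor$.

In scenario $(x,y)$, players 1 and 2 have constant delays $xu$ and $yu$. All other players have delay $T$. Here $x,y\in[n]\cup\{\infty\}$ are not both infinite, and $\infty$ stands for delay $T$.

We have $\rho(M)\le\beta g+Mg^2$, and $\rho(b)\le Mg^2$ for $b<M$. For large $T$, it follows that
$$V_T(d)\le gu\big(\beta\min(x,y)+3Mng\big).$$
Suppose that $\bar R_T\le aV_T(d)$ in every scenario. Then
$$\bar R_T\le gu\big(a\beta\min(x,y)+6Mng\big).\tag{6}$$

Couple all scenarios using the same labels, rewards and random seeds. Let $h_j(t)$ be the arm that $j$ pulls in round $t$ if she has received nothing. Let $E_t$ be the event that no $h_j(t)$ is the best arm. These choices are independent of the labels, so $P(E_t)\ge\beta$.

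Let $A_1^x(t)$ be the arm of player 1 in scenario $(x,\infty)$. Let $A_2^y(t)$ be the arm of player 2 in scenario $(\infty,y)$. For $i\in\{1,2\}$ and $x,s\in[n]$, define
$$w_i(x,s)=\frac1u\sum_{(s-1)u<t\le su}P\big(E_t,\ A_i^x(t)\text{ is not the best arm}\big).$$

*A lone fast player must take the best arm.* Consider the scenario in which only player $i$ receives feedback. On the event defining $w_i$, nobody pulls the best arm, so the round costs at least $g$. Also $w_i(x,s)\ge\beta$ for $s\le x$. By (6),
$$\sum_{s=x+1}^nw_i(x,s)\le(a-1)\beta x+6Mng.\tag{7}$$

*Two fast players cannot detect each other in time.* In scenario $(x,y)$, consider a round $t\le(x+y)u$. Player 1 has feedback only from rounds before $yu$, when every other player was still blind. By induction on $t$, she pulls $A_1^x(t)$. Likewise, player 2 pulls $A_2^y(t)$.

On $E_t$, either one of them misses the best arm or they collide. A collision costs at least $1/2$. For $1\le x<s\le n$, inequality (6) in scenario $(x,s-x)$ therefore gives
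$$w_1(x,s)+w_2(s-x,s)\ge\beta-O_n(g).\tag{8}$$

Multiply (8) by $\max(x,s-x)^{-2}$ and sum over $x$ and $s$. This weight is at most both $x^{-2}$ and $(s-x)^{-2}$. Using (7), we obtain
$$\beta\sum_{s=2}^n\sum_{x=1}^{s-1}\frac1{\max(x,s-x)^2}\le\sum_{i=1}^2\sum_{x=1}^n\frac1{x^2}\sum_{s=x+1}^nw_i(x,s)+O_n(g)\le2(a-1)\beta\sum_{x=1}^n\frac1x+O_n(g).$$
The inner sum on the left is at least
$$2\sum_{x=\lfloor s/2\rfloor+1}^{s-1}x^{-2}\ge\frac4{s+2}-\frac2s .$$
Thus $2\log n-O(1)\le2(a-1)\log n+O_n(g)$. Since $a<2$, this is false for large $n$ and then small $g$.

The inequality $aV_T(d)\ge V_T(ad)$ is part of Lemma 3. □

## D PROOF OF THEOREM 4

In the *ideal run* of an algorithm, each player observes $X_k^j(t)$ for the arm she pulls, and no collision is ever reported. The real and ideal runs choose the same arms up to and including the first collision.

### D.1 UPPER BOUND

**Proof of (a)** We analyze the ideal run. Neither actions nor arrival times depend on rewards that have not arrived. So a player's rewards from an arm, listed in order of arrival, are i.i.d. (as in Joulani et al., 2013).

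By Hoeffding's inequality, all bounds $|\hat\mu_k-\mu_k|\le w_k$ hold simultaneously, except with probability $2MKTe^{-2L}\le1/T$. Call this event $\mathcal E$. Let $\mathcal E_t$ be its restriction to the estimates used up to round $t$.

*Safety.* Let $S_t$ be the set of the $M$ largest coordinates of $Y=\mu+\xi$ in round $t$. On $\mathcal E$, every sure player uses $S=S_t$, so sure players pull distinct arms. The map $\phi_{S_t}$ never assigns one player's home to another player. Hence there is no collision.

On $\mathcal E$, the round costs at most $2M\max_k|\xi_k|$ plus the number of unsure players. The first term sums to $O(M\gamma T\log K)$ in expectation. We may assume $\gamma\le1$, since otherwise the regret bound is trivial. Fix a player $j$, and count each of her first $d_j$ rounds as unsure.

*Rounds in which she is not ready.* In these rounds she stays at home. Independently in each round, with probability at least $\theta_j/K$, her home is $k$ and her delay is at most $d_j$. She needs $\lceil16L/\gamma^2\rceil$ samples of each arm. The expected number of further rounds before she is ready is therefore
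$$O\big(K^2L/(\theta_j\gamma^2)\big)=O(\gamma T/\theta_j).$$

*Rounds in which she is ready but unsure.* Let $p_k=P(k\in S_t)$. This does not depend on $t$, and $\sum_kp_k=M$. Let $Z_k$ be the $M$-th largest of $(Y_i)_{i\ne k}$. Almost surely, $k\in S_t$ exactly when $Y_k>Z_k$.

Suppose $\mathcal E_t$ holds and she is ready but unsure. Then some $k\in S_t$ and $l\notin S_t$ satisfy $Y_k-Y_l\le2w_k+2w_l$. Both $Z_k$ and $Z_l$ lie in $[Y_l,Y_k]$. So some arm $m$ has $|Y_m-Z_m|\le4w_m$.

The Laplace density $f$ satisfies $f(z)\le P(\xi_m>z)/\gamma$. It changes by a factor of at most $e$ over a distance $\gamma$. Hence, for $v\le\gamma$,
$$P(|\xi_m-z|\le v)\le\frac{2ev}{\gamma}\,P(\xi_m>z).$$
Condition on the past and on the other coordinates of $\xi$, and then average over those coordinates. On $\mathcal E_t$, a ready player is unsure with conditional probability at most $(8e/\gamma)\sum_kp_kw_k$.

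For $t>d_j$, let $B_k$ count the rounds $s<t-d_j$ in which her home was $k$, arm $k$ was in $S_s$, and her delay was at most $d_j$. This variable is binomial, with success probability at least $\theta_jp_k/K$. On $\mathcal E_t$, she pulled $k$ in all these rounds, whether sure or not. If she is ready, then $n_k\ge\max(B_k,1)\ge(B_k+1)/2$.

We have $\mathbb E[1/(B_k+1)]\le K/(\theta_jp_k(t-d_j))$ and $\sum_k\sqrt{p_k}\le\sqrt{KM}$. Jensen's inequality gives
$$P(\mathcal E_t,\ \text{ready but unsure in round }t)\le\frac{8eK}{\gamma}\sqrt{\frac{2ML}{\theta_j(t-d_j)}}.$$
The sum over $t$ is $O(K\sqrt{MLT/\theta_j}/\gamma)=O(\gamma T/\sqrt{\theta_j})$. Summing over players, and adding at most $M$ for $\mathcal E^c$, proves (a). □

### D.2 LOWER BOUND

**Proof of (b)** Let $\omega$ collect all shared and private random seeds. Let $h_j(t)$ be the arm that $j$ pulls if she has received nothing. It depends only on $\omega$. Let $A_j(t)$ be her arm in the ideal run with zero delays. Given $\omega$ and the instance, $A_1(t),\dots,A_M(t)$ are independent.

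Call $A_i(t)=h_j(t)$ with $i\ne j$ a *trespass*. Safety has three consequences on every instance.

- With zero delays, the real and ideal runs agree with probability at least $1-\alpha$.
- A trespass occurs with probability at most $M\alpha$. Indeed, give $j$ delay $T$ and all others delay zero. A trespass against $j$ then forces a collision in that round or earlier.
- With probability at least $1/2$, the $h_j(t)$ are distinct in every round. To see this, give everyone delay $T$.

For this proof, put
$$\gamma=\min\Big\{\frac{T^{-1/4}}8,\ \frac{\kappa}{256\alpha\sqrt T}\Big\}.$$
For $|z|\le\gamma$, consider the following instance. There are $M-1$ *high* arms of mean $3/4$. Two arms $k_+$ and $k_-$ have means $\frac12+z$ and $\frac12-z$. Any other arms have mean $1/4$. Choose the labeling $\pi$ and the round $t\in[T]$ uniformly at random.

Call $(t,\omega,\pi)$ *critical* if the $h_j(t)$ are distinct and include both $k_+$ and $k_-$. This has probability at least $\kappa/2$. For a critical triple, let $i$ be the player with $h_i(t)=k_+$, and set
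$$q(z)=P_z\big(A_i(t)\text{ is high}\mid t,\omega,\pi\big).$$
Changing $z$ to $z'$ contributes relative entropy at most $\frac{64}{15}(z-z')^2$ per observation. By the chain rule and Pinsker's inequality, $q$ is $2\sqrt T$-Lipschitz.

A critical triple has *type I* if $q(\gamma)\ge1/4$ or $q(-\gamma)\le3/4$. Otherwise it has *type II*. One of the two types has probability at least $\kappa/4$.

*Type I: the player fails to follow the small gap.* If $z=\gamma$ and $i$ pulls a high arm, then either someone trespasses or $k_+$ is unused. If $z=-\gamma$ and $i$ does not pull a high arm, then either she trespasses on $k_-$ or she pulls a suboptimal arm. In both cases there is a trespass or a cost of at least $2\gamma$.

Draw $z$ uniformly from $\{-\gamma,\gamma\}$. If type I has probability at least $\kappa/4$, this event has probability at least $\kappa/32$ in the ideal run. Removing trespasses and disagreements with the real run, the average regret is at least
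$$2\gamma T\Big(\frac\kappa{32}-(M+1)\alpha\Big)\ge\frac{\kappa\gamma T}{32}.$$

*Type II: the player becomes unpredictable.* Here $q$ falls from above $3/4$ to below $1/4$. By the Lipschitz bound, $q(z)\in[1/4,3/4]$ on a set of measure at least $1/(4\sqrt T)$.

Fix such a $z$. Given the other players' arms, at most one of the outcomes "high" and "not high" for $i$ puts exactly $M-1$ players on high arms. By independence, the number differs from $M-1$ with probability at least $1/4$. Some high arm is then unused or has a collision, which costs at least $1/4$.

Draw $z$ uniformly from $[-\gamma,\gamma]$. If type II has probability at least $\kappa/4$, the average regret of the real run is at least
$$\frac T4\Big(\frac{\kappa}{128\gamma\sqrt T}-\alpha\Big)\ge\frac{\kappa\sqrt T}{1024\gamma}\ge\frac{\kappa\gamma T}{16}.$$

In either case, some instance has regret at least $\kappa\gamma T/32$, which is the stated bound. □

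## E PROOF OF THEOREM 1

**Proof** Relabel the arms uniformly at random, and name them by rank.

*The cost of blind play.* In round $t$, the players in $B_t=\{j:d_j\ge t\}$ have received nothing, so their choices are independent of the labeling. Extend the set of arms they pull to a set $H_t$ of size $b=|B_t|$, by a rule that ignores the labeling. Then $H_t$ is uniform among sets of size $b$.

Suppose $m$ of the other players pull suboptimal arms. The total mean reward is at most the sum of three terms:

- the means in $H_t$;
- the means of those $m$ pulls;
- the $M-b-m$ largest means outside $H_t$.

The $M-b$ largest means outside $H_t$ are all at least $\mu_{(M)}$. So the round costs at least $\mathrm{OPT}-\mathrm{val}(H_t)$ plus the gaps of those $m$ pulls.

Let $U_k$ count the pulls of arm $k$ made by players $j$ in rounds $t>d_j$. Summing over rounds gives
$$\bar R_T\ge W_T(d)+\sum_{k>M}\Delta_k\,\mathbb E[U_k].\tag{9}$$
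For horizons with $\max_jd_j\ge\log^2T$, we have $W_T(d)=\Omega(\log^2T)$ and $V_T(d)=W_T(d)+O(\log T)$. Then (9) suffices. Along the remaining horizons, consistency gives $R_T\le T^{o(1)}$ on every instance.

*The cost of evidence.* Fix a labeling, an arm $k>M$ and a small $\varepsilon>0$. Form $\mu'$ by raising the mean of arm $k$ to $\mu_{(M)}+\varepsilon$. Let $P$ and $P'$ be the corresponding laws of the seeds, actions, delays and all feedback with finite delay.

Let $N_{jk}$ now denote the total number of pulls of $k$ by $j$. A pull is chosen independently of its own delay, so the chain rule gives
$$\mathrm{KL}(P,P')\le\mathrm{kl}(\mu_{(k)},\mu_{(M)}+\varepsilon)\sum_j\theta_j\,\mathbb E[N_{jk}].$$

Let $A$ be the event that $k$ is pulled in at least $T/2$ rounds. Under $\mu$, each such round costs at least $\Delta_k$. Under $\mu'$, each other round costs at least $\varepsilon$. Hence $P(A)+P'(A^c)\le T^{-1+o(1)}$.

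The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Since $\varepsilon$ is arbitrary,
$$\sum_j\theta_j\,\mathbb E[N_{jk}]\ge(1-o(1))\lambda_k.$$

Now average over labelings. Player $j$ pulls arm $k$ an expected $(d_j\wedge T)/K$ times in rounds $t\le d_j$. Therefore
$$\theta_*\,\mathbb E[U_k]\ge\Big(\lambda_k-\frac1K\sum_j\theta_j(d_j\wedge T)\Big)_+-o(\log T).$$
Substituting into (9), and using $V_T(d)=\Omega(\log T)$, completes the proof. □
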